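\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[a4paper,hmargin=2.5cm,vmargin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\one}{\mathbf 1}

\title{A short proof that the Pareto capacity of order four is 23}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A real number $\lambda$ is a Pareto eigenvalue of $A\in\R^{n\times n}$ when
$$
0\leq x\perp Ax-\lambda x\geq0
$$
has a nonzero solution. Adly recently proved that the largest possible number of Pareto eigenvalues in order $4$ is $23$. We give a short proof that needs no classification of support profiles and no computer. For a generic matrix, each Pareto eigenvalue has index $1$ or $-1$, and the indices add up to $1$. A value of index $-1$ occupies an even position in the ordered spectrum of a principal submatrix. Order $4$ offers $12$ even positions, and a calculation on one $3\times3$ submatrix shows that they cannot all be used. This gives the bound $2\cdot11+1=23$. The same $12$ positions control the degenerate matrices. The bound is attained by a small integer matrix that is checked by hand.
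\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let $A\in\R^{n\times n}$. The Pareto eigenvalue problem asks for the real numbers $\lambda$ such that
\begin{equation}
\label{eq:pareto}
x\geq0,
\qquad
Ax-\lambda x\geq0,
\qquad
\langle x,Ax-\lambda x\rangle=0
\end{equation}
for some $x\neq0$. These numbers form the Pareto spectrum $\Pi(A)$, and
$$
c_n:=\max_{A\in\R^{n\times n}}|\Pi(A)|
$$
is known as the Pareto capacity of order $n$.

Seeger \cite{Seeger1999} described $\Pi(A)$ through the eigenvectors of the principal submatrices, which shows that $c_n$ is finite. One has $c_1=1$ and $c_2=3$. Baillon and Seeger \cite{BaillonSeeger2021} obtained $c_3=9$ and $c_4\leq26$, while a matrix of Qi, published in \cite{AdlySeeger2011}, gives $c_4\geq23$. The value of $c_4$ was determined by Adly \cite{AdlyFour}. Our purpose is to give a simpler proof of his theorem.

\begin{theorem}[Adly]
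\label{thm:main}
For every $A\in\R^{4\times4}$ one has $|\Pi(A)|\leq23$, with equality for some $A$. In other words,
$$
c_4=23.
$$
\end{theorem}

The proof in \cite{AdlyFour} uses the fixed point index to show that a generic Pareto spectrum has odd cardinality. In view of $c_4\leq26$, this leaves the case of $25$ values. That case is reduced to ten support profiles, which are eliminated with the order-three classification of \cite{AdlyThree} and several determinant identities. Degenerate matrices are treated by regularizing up to three eigenvalues at once, and Qi's matrix is certified in Maple. An earlier, computer-assisted reduction to regular eigenvalues is due to Kielstra \cite{Kielstra2023}.

We keep two ideas from \cite{AdlyFour}: the local indices add up to $1$, and a value of local index zero splits into at least two values under a suitable perturbation. Degree methods for eigenvalue problems on cones are much older; see Quittner \cite{Quittner1986}. The link between the index of a simple eigenvalue and its place in the spectrum is also classical; see \cite{Benevieri2019} for a degree-theoretic treatment of the unconstrained problem. The simplification comes from using this link to count only the values of index $-1$.

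The upper bound takes three steps. First, a generic matrix with $m$ values of index $-1$ has exactly $2m+1$ Pareto eigenvalues. A principal submatrix of order $k$ supplies at most $\lfloor k/2\rfloor$ values of index $-1$, so that $m\leq6+4+2=12$ in order four. Second, a look at the largest diagonal entry shows that $m\neq12$. Third, we pass to an arbitrary matrix by perturbing its Pareto eigenvalues one at a time. Beyond linear algebra, we use only three standard properties of the Brouwer degree.

Section~\ref{sec:supports} contains the definitions and a matrix with $23$ Pareto eigenvalues. The three steps occupy Sections~\ref{sec:degree}, \ref{sec:local} and~\ref{sec:reduction}. They are assembled in Section~\ref{sec:proof-main}.

\section{Supports, regularity, and generic matrices}
\label{sec:supports}

A support is a nonempty set $J\subseteq\{1,\ldots,n\}$, and $J^{\mathrm c}$ is its complement. The block of $A$ with rows in $K$ and columns in $J$ is $A_{K,J}$, and we put
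$$
A_J:=A_{J,J},
\qquad
\chi_J(t):=\det(t\Id-A_J).
$$
Inequalities and minima of vectors are taken coordinate by coordinate, and $\one$ is a vector of ones.

\subsection{Productions and their indices}

Writing \eqref{eq:pareto} on the support of $x$ and on its complement gives Seeger's criterion \cite{Seeger1999}: $\lambda\in\Pi(A)$ if and only if there are a support $J$ and a vector $u\in\R^J$ with
\begin{equation}
\label{eq:production}
A_Ju=\lambda u,
\qquad
u>0,
\qquad
\one^\top u=1,
\qquad
A_{J^{\mathrm c},J}u\geq0.
\end{equation}
We then say that $J$ produces $\lambda$ through $u$, with exterior slack $A_{J^{\mathrm c},J}u$. In a basis of $\R^J$ consisting of $u$ and a basis of $\ker\one^\top$, the matrices $A_J$ and $u\one^\top$ become
\begin{equation}
\label{eq:blocks}
\begin{pmatrix}\lambda&*\\0&Q\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}1&0\\0&0\end{pmatrix}.
\end{equation}
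The eigenvalues of $Q$ are the remaining $|J|-1$ eigenvalues of $A_J$.

Regularity was introduced in \cite{BaillonSeeger2020}. We attach a sign to each regular production.

\begin{definition}
\label{def:index}
The production \eqref{eq:production} is regular if $\lambda$ is a simple root of $\chi_J$ and all coordinates of the exterior slack are positive. Its index is then the sign of
$$
\det(Q-\lambda\Id)=\prod_{\mu}(\mu-\lambda),
$$
where $\mu$ runs through the other complex roots of $\chi_J$, with multiplicity. For $|J|=1$, the index is $1$.
\end{definition}

\subsection{Generic matrices}

The following condition is a slight strengthening of the principal simplicity used in \cite{AdlyFour,Kielstra2023}.

\begin{definition}
A matrix is generic if the product of the polynomials $\chi_J$ over all supports has no multiple complex root.
\end{definition}

For a generic matrix $A$, each Pareto eigenvalue determines $J$ and $u$ in \eqref{eq:production}. Its production is regular, because a zero slack in row $i$ would make it a root of both $\chi_J$ and $\chi_{J\cup\{i\}}$. Hence $\Pi(A)$ splits into the sets $\Pi_+(A)$ and $\Pi_-(A)$ of values of index $1$ and $-1$. Moreover, $a_{ij}\neq0$ for $i\neq j$, since otherwise $a_{ii}$ would be a root of both $\chi_{\{i\}}$ and $\chi_{\{i,j\}}$.

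Any single Pareto eigenvalue survives some generic perturbation.

\begin{lemma}
\label{lem:perturbation}
Generic matrices are dense in $\R^{n\times n}$. Moreover, if an open interval $I$ meets $\Pi(A)$, then there are generic matrices $B$ arbitrarily close to $A$ such that $I$ meets $\Pi(B)$.
\end{lemma}

\begin{proof}
The discriminant of $\chi_J$ and the resultant of $\chi_J,\chi_K$, for $J\neq K$, are polynomials in the matrix entries. Density follows if none of them vanishes identically. We may assume $J\not\subseteq K$. Take the matrix whose block on $J$ is a cyclic permutation of length $|J|$ and whose other entries are zero. Then $\chi_J=t^{|J|}-1$ and $\chi_K=t^{|K|}$, so neither the discriminant nor the resultant is zero.

Now let $J$ produce $\lambda\in I$ through $u$. We use a rank-one shift, as in Brauer \cite{Brauer1952}. Let $y\in\R^n$ equal $u$ on $J$ and $1$ on $J^{\mathrm c}$, and put $A_\varepsilon:=A+\varepsilon y\one^\top$ with $\varepsilon>0$. For this matrix, $J$ produces $\lambda+\varepsilon$ through $u$, and every exterior slack is at least $\varepsilon$. The block $Q$ in \eqref{eq:blocks} does not change. Thus, for all small $\varepsilon>0$, the production is regular and $\lambda+\varepsilon\in I$.

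Under a small real perturbation, a simple real eigenvalue and its normalized eigenvector stay real and vary continuously, so strict inequalities persist. Any generic $B$ close enough to $A_\varepsilon$ therefore has a Pareto eigenvalue in $I$.
\end{proof}

\subsection{An example with 23 values}

We replace Qi's matrix by one with two equal rows, so that one calculation yields seven values three times over.

\begin{proposition}
\label{prop:example}
The matrix
$$
A_\circ=
\begin{pmatrix}
8&16&-15&1\\
8&16&-15&1\\
1&2&0&0\\
1&2&16&-1
\end{pmatrix}
$$
has at least $23$ distinct Pareto eigenvalues.
\end{proposition}

\begin{proof}
The vectors $(0,0,0,1)^\top$ and $(0,0,1,16)^\top$ solve \eqref{eq:pareto} for $\lambda=-1$ and $\lambda=0$, respectively. In both cases $A_\circ x-\lambda x=(1,1,0,0)^\top$.

Next let $\lambda>0$. Take $(x_1,x_2)$ among $(1,0)$, $(0,1)$, $(1,1)$, so that $w:=x_1+2x_2$ is $1$, $2$ or $3$. If
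\begin{equation}
\label{eq:example}
\lambda=8w-15x_3+x_4,
\end{equation}
then
$$
A_\circ x-\lambda x
=
\bigl(\lambda(1-x_1),\ \lambda(1-x_2),\ w-\lambda x_3,\ w+16x_3-(\lambda+1)x_4\bigr)^\top.
$$
Hence \eqref{eq:pareto} holds for each choice of $(x_3,x_4)$ below, provided that \eqref{eq:example} holds, that is, provided that $\lambda$ is a root of the listed polynomial.
$$
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
x_3&x_4&\text{polynomial}&\text{positive roots}\\
\hline
0&0&t-8w&1\\
w/\lambda&0&t^2-8wt+15w&2\\
0&w/(\lambda+1)&t^2-(8w-1)t-9w&1\\
w/\lambda&w(\lambda+16)/(\lambda^2+\lambda)&t^2(t+1)-w(2t-1)(4t-1)&3
\end{array}
$$
For $w=1,2,3$, the first quadratic has discriminant $4,136,396$, and the second has discriminant $85,297,637$. The signs of their coefficients give the stated numbers of positive roots. The cubic has signs $-,+,-,-$ at $0,\frac12,1,3$, so it has one root in each of $(0,\frac12)$, $(\frac12,1)$ and $(3,\infty)$. We have found $2+3\cdot7=23$ values.

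Seven of them are the integers $-1,0,3,5,8,16,24$. The other sixteen are roots of the five quadratics with nonsquare discriminant and of the three cubics. A rational root of a cubic would be an integer dividing $w$, which the three intervals rule out. These eight monic polynomials are thus distinct and irreducible over $\mathbb Q$. Their roots are irrational and pairwise distinct.
\end{proof}

\section{Degree formulation and the signed count}
\label{sec:degree}

\subsection{The sum of the indices}

Let $\Omega\subset\R^N$ be bounded and open, and let $F:\overline\Omega\to\R^N$ be continuous with no zero on $\partial\Omega$. Its Brouwer degree at $0$ is an integer $\deg(F,\Omega)$ with the following properties \cite[Chapter~1]{Deimling1985}.

\begin{enumerate}[label=\textup{(D\arabic*)}]
\item It is constant along a continuous homotopy with no zero on $\partial\Omega$.
\item If disjoint open subsets $\Omega_1,\ldots,\Omega_r$ of $\Omega$ contain all the zeros, then $\deg(F,\Omega)=\sum_i\deg(F,\Omega_i)$.
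\item If $F$ is $C^1$ near each zero and its Jacobian determinant there is nonzero, then $\deg(F,\Omega)$ is the sum of the signs of these determinants.
\end{enumerate}

As in the nonsmooth approach of Adly and Seeger \cite{AdlySeeger2011}, we write \eqref{eq:pareto} as a square system. Define $F_A:\R^{n+1}\to\R^{n+1}$ by
$$
F_A(x,t):=\bigl(\min\{x,Ax-tx\},\ \one^\top x-1\bigr).
$$
Its zeros are the solutions $(x,\lambda)$ of \eqref{eq:pareto} with $\one^\top x=1$. They satisfy $x\in[0,1]^n$, and $|\lambda|\leq\|A\|_2$ because $\lambda\langle x,x\rangle=\langle x,Ax\rangle$. For a bounded open interval $I$ with no endpoint in $\Pi(A)$, we may therefore put
$$
d(A,I):=\deg\bigl(F_A,(-1,2)^n\times I\bigr).
$$

This integer counts Pareto eigenvalues with their indices.

\begin{proposition}
\label{prop:degree}
Let $I$ be a bounded open interval with no endpoint in $\Pi(A)$.
\begin{enumerate}[label=\textup{(\roman*)}]
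\item If $A$ is generic, then $d(A,I)=|\Pi_+(A)\cap I|-|\Pi_-(A)\cap I|$.
\item For any $A$, if $\Pi(A)\subset I$, then $d(A,I)=1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider a zero of $F_A$ given by a regular production \eqref{eq:production}. Near this zero, the $i$th coordinate of the minimum is $(Ax-tx)_i$ for $i\in J$ and $x_i$ for $i\notin J$. So $F_A$ is smooth there. Expanding its Jacobian determinant along the rows in $J^{\mathrm c}$ and passing to the basis used in \eqref{eq:blocks}, we obtain
$$
\det\begin{pmatrix}A_J-\lambda\Id&-u\\ \one^\top&0\end{pmatrix}
=
\det\begin{pmatrix}0&*&-1\\0&Q-\lambda\Id&0\\1&0&0\end{pmatrix}
=
\det(Q-\lambda\Id).
$$
Its sign is the index of the production, and (D3) gives (i).

For (ii), property (D2) allows us to take $I=(-R,R)$ with $R>\max\{\|A\|_2,n\}$. All matrices on the segment from $A$ to $-\one\one^\top$ have norm less than $R$. Hence $d(A,I)=d(-\one\one^\top,I)$ by (D1). For $-\one\one^\top$, every proper support has negative exterior slack, and the full support produces only $-n$, through $\one/n$. The other eigenvalues are zero, so this production is regular of index $1$. By (D3), the degree is $1$.
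\end{proof}

In particular, every generic matrix satisfies
$$
|\Pi(A)|=2|\Pi_-(A)|+1.
$$

\subsection{Even positions}

For any matrix $A$, list the real parts of the roots of $\chi_J$, with multiplicity, as
$$
\theta_{J,1}(A)\leq\cdots\leq\theta_{J,|J|}(A).
$$
Each $\theta_{J,k}$ is a continuous function of $A$. We call $(J,k)$ an even position when $k$ is even. Since $2^{n-1}$ supports have odd size, the number of even positions is
$$
E_n:=\sum_J\left\lfloor\frac{|J|}2\right\rfloor
=\frac{n2^{n-1}-2^{n-1}}2
=(n-1)2^{n-2}.
$$
In particular, $E_4=12$.

Each value of index $-1$ uses one of these positions.

\begin{lemma}
\label{lem:even}
Let $A$ be generic and let $J$ produce $\lambda\in\Pi_-(A)$. Then $\lambda=\theta_{J,k}(A)$ for some even $k$. Consequently, $J$ produces at most $\lfloor|J|/2\rfloor$ values of index $-1$, and $|\Pi_-(A)|\leq E_n$.
\end{lemma}

\begin{proof}
Suppose that exactly $k-1$ roots of $\chi_J$ have real part less than $\lambda$. Then $\lambda=\theta_{J,k}(A)$. A pair of nonreal conjugate roots contributes $0$ or $2$ to this count, and a positive factor to the product in Definition~\ref{def:index}. The index is therefore $(-1)^{k-1}$, so $k$ is even.
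\end{proof}

\section{A local restriction}
\label{sec:local}

From order four onward, at least one even position is unused.

\begin{proposition}
\label{prop:missing}
If $n\geq4$ and $A\in\R^{n\times n}$ is generic, then
$$
|\Pi_-(A)|\leq E_n-1.
$$
\end{proposition}

\begin{proof}
Suppose not. By Lemma~\ref{lem:even}, every support of size two or three produces a value of index $-1$. By Definition~\ref{def:index}, this means that every pair has two real eigenvalues and produces the larger one, and that every triple has three real eigenvalues and produces the middle one.

Relabel the indices so that $a_{11}$ is the largest diagonal entry. Row $1$ cannot have two negative off-diagonal entries $a_{1j},a_{1k}$, since the pair $\{j,k\}$ would then have negative slack in that row. The off-diagonal entries are nonzero and $n\geq4$, so we may assume that
$$
a_{12}>0,
\qquad
a_{13}>0,
\qquad
a_{22}\leq a_{33}.
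$$
The value produced by $\{2,3\}$ exceeds $(a_{22}+a_{33})/2\geq a_{22}$. Its eigenvalue equation in row $2$ gives $a_{23}>0$. Let $J:=\{1,2\}$ produce $\rho$ through $u$. Row $1$ gives $\rho>a_{11}\geq a_{22}$, and row $2$ then gives $a_{21}>0$. Thus
$$
C:=\operatorname{adj}(\rho\Id-A_J)
=\begin{pmatrix}\rho-a_{22}&a_{12}\\a_{21}&\rho-a_{11}\end{pmatrix}
\qquad\text{and}\qquad
b:=\begin{pmatrix}a_{13}\\a_{23}\end{pmatrix}
$$
have positive entries. Since $\chi_J(\rho)=0$, we have $A_JC=CA_J=\rho C$. In particular, $Cb$ is a positive multiple of $u$.

Put $T:=\{1,2,3\}$. The slack of $u$ in row $3$ is nonnegative, so the bordered determinant formula gives
\begin{equation}
\label{eq:sign}
\chi_T(\rho)
=(\rho-a_{33})\chi_J(\rho)-(a_{31},a_{32})\,Cb
\leq0.
\end{equation}

Let $\mu_1<\mu_2<\mu_3$ be the eigenvalues of $A_T$, and let $T$ produce $\mu_2$ through $v>0$. The first two rows read $(\mu_2\Id-A_J)v_J=v_3b$. Multiplying by $C$, we get
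$$
(\mu_2-\rho)\,Cv_J=v_3\,Cb.
$$
Hence $\rho<\mu_2<\mu_3$. On the other hand,
$$
\mu_1+\mu_2+\mu_3=a_{11}+a_{22}+a_{33}\leq3a_{11}<3\rho,
$$
so $\mu_1<\rho$. It follows that $\chi_T(\rho)=(\rho-\mu_1)(\rho-\mu_2)(\rho-\mu_3)>0$, against \eqref{eq:sign}.
\end{proof}

\section{Reduction to generic matrices}
\label{sec:reduction}

A generic matrix of order four is now known to have at most $2\cdot11+1=23$ Pareto eigenvalues. For an arbitrary matrix, we do not look for one perturbation that preserves all the values. Different values use different even positions, so each value may be given its own perturbation.

\begin{theorem}
\label{thm:reduction}
Suppose that $|\Pi_-(B)|\leq g$ for every generic $B\in\R^{n\times n}$. Then
$$
c_n\leq\max\{2g+1,\ g+E_n\}.
$$
\end{theorem}

\begin{proof}
Fix $A\in\R^{n\times n}$. The finite set $\Theta$ of all numbers $\theta_{J,k}(A)$ contains $\Pi(A)$. Around the points $\theta\in\Theta$, choose bounded open intervals $I_\theta$ with pairwise disjoint closures. Choose an open ball $\mathcal N$ centered at $A$ such that
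\begin{equation}
\label{eq:ball}
\theta_{J,k}(B)\in I_{\theta_{J,k}(A)}
\qquad
\text{for all $B\in\mathcal N$ and all $J,k$.}
\end{equation}
No matrix in $\mathcal N$ has a Pareto eigenvalue at an endpoint of these intervals. For $\lambda\in\Pi(A)$, put $\nu(\lambda):=d(A,I_\lambda)$. By (D1) and Proposition~\ref{prop:degree}(i),
\begin{equation}
\label{eq:local}
\nu(\lambda)=|\Pi_+(B)\cap I_\lambda|-|\Pi_-(B)\cap I_\lambda|
\qquad
\text{for every generic $B\in\mathcal N$.}
\end{equation}
Set
$$
m:=\sum_{\nu(\lambda)<0}|\nu(\lambda)|,
\qquad
z:=|\{\lambda\in\Pi(A):\nu(\lambda)=0\}|.
$$
The integers $\nu(\lambda)$ add up to $1$, by (D2) and Proposition~\ref{prop:degree}(ii). Therefore
\begin{equation}
\label{eq:count}
|\Pi(A)|\leq\sum_{\lambda\in\Pi(A)}|\nu(\lambda)|+z=2m+1+z.
\end{equation}

We draw two consequences from \eqref{eq:local}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\nu(\lambda)<0$, then \emph{every} generic $B\in\mathcal N$ has at least $|\nu(\lambda)|$ values of index $-1$ in $I_\lambda$.
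\item If $\nu(\lambda)=0$, then \emph{some} generic $B_\lambda\in\mathcal N$ has a value of index $-1$ in $I_\lambda$. Indeed, Lemma~\ref{lem:perturbation} provides a generic $B_\lambda\in\mathcal N$ with a Pareto eigenvalue in $I_\lambda$, and the two indices occur equally often in that interval.
\end{enumerate}

Let $e(\lambda)$ be the number of even positions $(J,k)$ with $\theta_{J,k}(A)=\lambda$. This number depends only on $A$ and $\lambda$. By Lemma~\ref{lem:even} and \eqref{eq:ball}, a generic matrix in $\mathcal N$ has at most $e(\lambda)$ values of index $-1$ in $I_\lambda$. Thus $e(\lambda)\geq|\nu(\lambda)|$ in case (a), and $e(\lambda)\geq1$ in case (b). Summing over $\lambda$ gives
\begin{equation}
\label{eq:budget}
m+z\leq E_n.
\end{equation}

If $z=0$, apply (a) to any generic $B\in\mathcal N$. We get $m\leq g$, and \eqref{eq:count} gives $|\Pi(A)|\leq2g+1$.

If $z\geq1$, take one matrix $B_\lambda$ from (b). It has a value of index $-1$ in $I_\lambda$, and by (a) it has at least $m$ more in the other intervals. Hence $m+1\leq g$. By \eqref{eq:count} and \eqref{eq:budget},
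\[
|\Pi(A)|\leq(m+1)+(m+z)\leq g+E_n.
\qedhere
\]
\end{proof}

\section{Proof of the main theorem}
\label{sec:proof-main}

It remains to insert the numbers for $n=4$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $E_4=12$. By Proposition~\ref{prop:missing}, Theorem~\ref{thm:reduction} applies with $g=11$, and so
$$
c_4\leq\max\{2\cdot11+1,\ 11+12\}=23.
$$
The matrix $A_\circ$ of Proposition~\ref{prop:example} attains this bound.
\end{proof}

The regular version of the theorem follows as well.

\begin{remark}
Let $c_n^{\mathrm{reg}}\leq c_n$ be the largest number of regularly produced values in order $n$ \cite{BaillonSeeger2020}. In Proposition~\ref{prop:example}, the polynomial $\chi_J$ for a positive value is the one in the table, multiplied by $t$ when $w=3$, and $\chi_{\{3,4\}}=t(t+1)$. All these roots are simple. The only zero exterior slack is that of the value $-1$ in row $3$. Replacing the entry $(3,4)$ of $A_\circ$ by a small positive number makes this slack positive, while the other $22$ regular productions persist. Hence $c_4^{\mathrm{reg}}=23$, as in \cite{AdlyFour}, and we recover Kielstra's equality $c_4=c_4^{\mathrm{reg}}$ \cite{Kielstra2023}.
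\end{remark}

\section{Conclusion and outlook}
\label{sec:conclusion}

The number $23$ arises as $2(12-1)+1$. There are $12$ even positions in order four, one of them is always unused, and the indices add up to $1$.

The argument is not tied to this order. Lemma~\ref{lem:even} allows $g=E_n$ in Theorem~\ref{thm:reduction}, which gives
$$
c_n\leq(n-1)2^{n-1}+1
\qquad(n\geq1).
$$
For $n=1,2,3$, these are the exact capacities $1,3,9$. Proposition~\ref{prop:missing} improves the bound to
$$
c_n\leq(n-1)2^{n-1}-1
\qquad(n\geq4),
$$
so that, for instance, $c_5\leq63$. We do not claim that this is sharp for any $n\geq5$. It exceeds the lower bound $3(2^{n-1}-1)$ of Seeger and Vicente-P\'erez \cite{SeegerVicente2011} by a factor of order $n$. A natural next question is how many even positions must remain unused as $n$ grows.

\begin{thebibliography}{99}

\bibitem{AdlyFour}
S.~Adly, \emph{The maximum number of Pareto eigenvalues of a real matrix of order four is 23}, arXiv:2607.29580, 2026.

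\bibitem{AdlyThree}
S.~Adly, \emph{Support profiles of full-capacity Pareto spectra of order three}, arXiv:2607.23320, 2026.

\bibitem{AdlySeeger2011}
S.~Adly and A.~Seeger, \emph{A nonsmooth algorithm for cone-constrained eigenvalue problems}, Comput. Optim. Appl. 49 (2011), 299--318.

\bibitem{BaillonSeeger2020}
J.-B.~Baillon and A.~Seeger, \emph{New results on Pareto spectra}, Linear Algebra Appl. 588 (2020).

\bibitem{BaillonSeeger2021}
J.-B.~Baillon and A.~Seeger, \emph{On the maximal number of Pareto eigenvalues in a matrix of given order}, Linear Multilinear Algebra 69 (2021).

\bibitem{Benevieri2019}
P.~Benevieri, A.~Calamai, M.~Furi and M.~P.~Pera, \emph{The Brouwer degree associated to classical eigenvalue problems and applications to nonlinear spectral theory}, arXiv:1912.03182, 2019.

\bibitem{Brauer1952}
A.~Brauer, \emph{Limits for the characteristic roots of a matrix. IV: Applications to stochastic matrices}, Duke Math. J. 19 (1952), 75--91.

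\bibitem{Deimling1985}
K.~Deimling, \emph{Nonlinear Functional Analysis}, Springer, Berlin, 1985.

\bibitem{Kielstra2023}
Kielstra, doctoral thesis, 2023, Definition~3.5.1 and Corollary~6.1.7; cited after \cite{AdlyFour}.

\bibitem{Quittner1986}
P.~Quittner, \emph{Spectral analysis of variational inequalities}, Comment. Math. Univ. Carolin. 27 (1986), 605--629.

\bibitem{Seeger1999}
A.~Seeger, \emph{Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions}, Linear Algebra Appl. 292 (1999), 1--14.

\bibitem{SeegerVicente2011}
A.~Seeger and J.~Vicente-P\'erez, \emph{On cardinality of Pareto spectra}, Electron. J. Linear Algebra 22 (2011), 758--766.

\end{thebibliography}

\end{document}
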